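# Resolving the Memorization Paradox: The Instance-Level Cost in Retrainings

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss correction turns noisy labels into an unbiased estimate of the clean loss of a fixed model. Liu (2021) observed that this guarantee is lost once the model has been trained on the same labels, and named this the *memorization paradox*. This paper determines what it costs to recover a guarantee. An auditor knows the noise rates and may rerun the learning algorithm on labels of its choice. It must report the delivered model's clean error on the training instances to within $\epsilon$, with probability $1-\delta$. We construct learners that force $\Omega(V^2/(\epsilon^2\delta))$ retrainings. We then give an audit that meets this bound for every learner, once there are enough instances. For symmetric binary noise, $V$ is the weighted average of $l^{-1/2}\exp(-lD_{\rm KL}(\frac12\|e))$ over the instances, where $l$ is an instance's number of labels and $e$ is its noise rate. The cost of auditing is therefore concentrated on the long tail.

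## 1 Introduction

Large models can fit arbitrary labels (Zhang et al., 2017), and on long-tailed data they benefit from fitting rare examples (Feldman, 2020). When labels are noisy, it matters how many training instances such a model actually gets right. Liu (2021) measures the harm of label noise by a weighted count of these errors, and compares loss correction, label smoothing and peer loss by that measure.

The count depends on true labels that nobody observes. For a fixed model, loss correction estimates it without bias (Natarajan et al., 2013; Patrini et al., 2017). Section 4.4 of Liu (2021) points out that the argument fails for a model that depends on the noisy labels. The failure is large. With one binary label per instance and noise rate $e$, a model that copies its labels has clean error about $e$, while its corrected loss is $-e/(1-2e)$.

Liu proceeds by assuming a specific form of memorization for each treatment. We ask how far one can go with no assumption on the learner, when the learner can be retrained. Our results are the following.

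- We prove a lower bound on the number of retrainings, for every profile of frequencies and noise rates (Theorem 3). It grows like $1/\delta$, so confidence cannot be amplified by repeating an audit.
- We give an explicit audit for arbitrary learners (Theorem 4). Its number of retrainings does not grow with the number of instances or of models audited.
- We show that the bounds match, and that their common value is governed by the expression in Liu's failure bound for loss correction (Corollary 1).

The proofs are in the Appendix.

### 1.1 Related works

Feng et al. (2026) show that forward correction collapses under memorization even when the transition matrix is known. They study training, whereas we study evaluation of the trained model.

The closest work is in discrete denoising. Ordentlich et al. (2013) analyze an unbiased loss estimate that reruns the denoiser with each symbol changed in turn. Ordentlich (2020) shows that choosing between arbitrary denoisers by this estimate can fail. For the binary symmetric channel, he repairs it by adding a statistically undetectable amount of noise. This matches the better *expected* loss of two denoisers, by a procedure he describes as not computationally practical.

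**Risk estimation by refitting.** Data fission (Leiner et al., 2025) and the coupled bootstrap (Oliveira et al., 2024) evaluate a model fitted to a noisier copy of the data. Transferring this evaluation to the original model requires stability. Second-order Stein bounds (Bellec and Zhang, 2021) and wild refitting (Wainwright, 2025) require regularity of the fitting map. Luo and Barber (2024) prove limits on black-box tests of out-of-sample performance. None of these works determines how many runs it takes to evaluate the delivered model of an arbitrary learner.

**Borrowed tools.** Our audit uses Ordentlich's undetectable noise and a form of data fission. It also uses a multiplicative-weights mistake bound in the style of Hardt and Rothblum (2010), and the random stopping of Helmbold and Warmuth (1995). Theorem 5 uses a random code near capacity, as in finite-blocklength information theory (Polyanskiy et al., 2010).

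### 1.2 Overview of the main results: Disparate costs of auditing

Suppose that instance $x$ has weight $w_x$ and $l_x$ binary labels, each wrong with probability $e_x$. Define
$$
V:=\sum_x \frac{w_x}{\sqrt{l_x}}\exp\!\big(-l_xD_{\rm KL}(\tfrac12\|e_x)\big).\tag{1}
$$

**Theorem 1 (Cost of Auditing, Informal).** *With enough instances, estimating the clean error of an arbitrary learner's model to within $\epsilon\ll V$, with probability $1-\delta$, takes $\Theta(V^2/(\epsilon^2\delta))$ retrainings. For $\epsilon\gg V$ it takes none.*

Retraining eventually stops helping, and our audit reaches that point up to a logarithmic factor.

**Theorem 2 (Limit of Retraining, Informal).** *For $N$ instances with one label each and a fixed small $\epsilon$, the best failure probability with $Q$ retrainings is $\tilde\Theta(1/Q+1/\sqrt N)$.*

## 2 Formulation

There are $N$ distinct instances. Instance $x$ appears $l_x\ge1$ times and has an unknown true label $y_x\in[m]$. The weights satisfy $\sum_xw_x=1$ and $0\le w_x\le W/N$.

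We represent a model $h$ by its *loss table* $\ell$, where $\ell_x(k)\in[0,1]$ is the loss at $x$ if the true label is $k$. Its clean error is
$$
L(\ell):=\sum_xw_x\ell_x(y_x).
$$
With $\ell_x(k)=\mathbb P[h(x)\ne k]$ and weights proportional to Liu's coefficients $\tau_{l_x}$, this is the normalized excessive generalization error of Liu (2021). We use no property of $\tau_l$, so the recent correction to its Bayesian interpretation (Assylbekov and Takhanov, 2026) does not affect our results.

### 2.1 Noisy labels

Each appearance of $x$ receives an independent label from row $y_x$ of a known transition matrix $T_x$. Write $z$ for the collection of all noisy labels. We assume that the entries of $T_x$ are at least $\kappa>0$, and that $T_x^{-1}$ has absolute row sums at most $1/\kappa$. In particular, $m\le1/\kappa$. Unless stated otherwise, constants $c,C$ depend only on $\kappa$. Logarithms are natural.

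### 2.2 Audits

A learner $\mathcal A$ is any map from a labeled dataset on these instances to $M$ loss tables. The tables may come from different checkpoints or treatments. A randomized learner uses a fresh seed in each run.

**Definition 1 (Audit).** An audit receives $z$ and the delivered tables $\mathcal A(z)=(\ell^1,\dots,\ell^M)$. It may use randomness and run $\mathcal A$ on at most $Q$ further datasets, chosen adaptively, with labels changed, added or deleted. It reports $\hat L^1,\dots,\hat L^M$. It is *$(\epsilon,\delta)$-valid* if, for every $y$ and every $\mathcal A$,
$$
\mathbb P\Big[\max_j|\hat L^j-L(\ell^j)|>\epsilon\Big]\le\delta .
$$
The probability includes the draw of $z$. Let $Q^*(\epsilon,\delta)$ be the least $Q$ for which a valid audit exists.

The learner's predictions may be related to $y$ in any way, as a real learner's are through the features. To audit only a subgroup, condition on the labels outside it and treat them as part of the learner.

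## 3 Cost of the Memorization Paradox

Let $P_x(\nu\mid k)$ be the probability that the labels of $x$ have histogram $\nu$ when $y_x=k$. Define
$$
u_x:=\max_{a\ne b}\max_\nu\min\{P_x(\nu\mid a),P_x(\nu\mid b)\},\qquad U:=\sum_xw_xu_x .
$$
The quantity $u_x$ measures how often the labels of $x$ leave two classes plausible.

Our first message is: **halving the failure probability doubles the number of retrainings needed.**

**Theorem 3.** *If $0<\delta\le1/6$ and $2\sqrt{W/N}\le\epsilon\le U/6$, then*
$$
Q^*(\epsilon,\delta)\ge\frac{U^2}{1200\,\epsilon^2\delta}.
$$
*This holds already for $M=1$ and the 0-1 loss.*

The hard learner stores about $U^2/\epsilon^2$ prediction vectors. Each is slightly correlated with the true labels. On the ambiguous instances, however, they are jointly distributed as fair coins given the noisy labels.

With probability about $\delta$, a hash of the dataset selects one vector and a sign. The sign decides whether the model's error is high or low. It stays hidden until a retraining selects the same vector again.

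## 4 Loss Correction with Retraining

### 4.1 Correcting one step of added noise

Set $z^0=z$. To obtain $z^t$ from $z^{t-1}$, replace the first label of each instance by a uniform label, independently with probability $q$. A model trained on $z^t$ has not seen the labels that were just overwritten, so they can be used to evaluate it.

Let $a$ and $b$ be the first label of $x$ in $z^{t-1}$ and $z^t$, respectively. For a table $\ell$, define
$$
\beta_x:=T_x^{-1}\big[\ell_x(k)T_x(k,b)\big]_{k\in[m]},\qquad
\tilde\ell_x:=\beta_x(b)+\frac mq\mathbf 1(a\ne b)\,\beta_x(a),
$$
and put $\tilde L_t(\ell):=\sum_xw_x\tilde\ell_x$. The same formula is used at every step $t$.

**Lemma 1.** *Let $\ell$ be computed from $z^t$ and independent randomness. For every $y$ and $0<s\le1$,*
$$
\mathbb P\big[|\tilde L_t(\ell)-L(\ell)|>Ctq+s\big]\le2\exp(-cNqs^2/W).
$$

This evaluates the retrained models. It does not evaluate the delivered one, whose error may be entirely different.

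### 4.2 Reaching the delivered model

We use the retrained models to improve a table of soft labels, and then score the delivered model against that table. For distributions $p_x$ on $[m]$, write
$$
L_p(\ell):=\sum_xw_x\sum_kp_x(k)\ell_x(k).
$$
The initial soft labels are $p^z_x(k)\propto\prod_{i\le l_x}T_x(k,z_{x,i})$. Their uncertainty is measured by
$$
H_x:=\max_k\mathbb E\big[-\log p_x^z(k)\mid y_x=k\big],\qquad H:=\sum_xw_xH_x .
$$
For $\epsilon,\delta\in(0,1)$, set
$$
Q=\Big\lceil\frac{200(1+H/\epsilon)^2}{\delta}\Big\rceil,\qquad
q=\frac{\kappa}{Q\sqrt{8N\log(2/\delta)}},\qquad
\eta=\frac{\epsilon}{4(H+\epsilon)}.
$$
The audit has four steps.

1. Draw $R$ uniformly from $\{0,\dots,Q-1\}$. Generate $z^1,\dots,z^R$ and retrain on each.
2. Set $p=p^{z^R}$.
3. For $t=R,\dots,1$, find the first table $\ell$ in $\mathcal A(z^t)$ with $|\tilde L_t(\ell)-L_p(\ell)|>3\epsilon/4$. If there is one, let $\sigma$ be the sign of this difference. Multiply every $p_x(k)$ by $\exp(\eta\sigma\ell_x(k))$ and renormalize.
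4. Report $L_p(\ell^j)$ for each delivered table $\ell^j$.

Our second message is: **the learner need not be stable to be audited.**

**Theorem 4.** *There is a constant $C_0=C_0(\kappa)$ such that this audit is $(\epsilon,\delta)$-valid whenever*
$$
\sqrt N\ \ge\ \frac{C_0WQ}{\epsilon^2}\,\log\frac{QM}{\delta}\,\sqrt{\log\frac2\delta}.\tag{2}
$$
*If in addition $\epsilon\ge2H$, then reporting $L_{p^z}(\ell^j)$ is valid with no retraining.*

The soft labels can misjudge a model in only $O((1+H/\epsilon)^2)$ rounds, because each such round improves them. The added noise is too slight to make the original labels stand out from later ones. So the delivered model is misjudged about as rarely as a typical retrained one.

The retrainings can run in parallel, and $M$ enters only through (2). With probability $1-\delta$, the checkpoint or treatment with the lowest report has clean error within $2\epsilon$ of the best.

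## 5 How Does the Cost Vary at Instance Level?

### 5.1 Frequent and rare instances

For any number of classes, $u_x\ge\kappa^{l_x}$ and $H_x\le\log m$. Theorems 3 and 4 therefore match up to constants whenever the frequencies are bounded. For symmetric binary noise they match uniformly over all frequencies.

**Lemma 2.** *For symmetric binary noise with $e_x\in[\kappa,\frac12-\kappa]$, both $u_x$ and $H_x$ are within constant factors of $l_x^{-1/2}\exp(-l_xD_{\rm KL}(\frac12\|e_x))$.*

**Corollary 1.** *In the setting of Lemma 2, assume (2) and $\delta\le1/6$. With $V$ as in (1),*
$$
Q^*(\epsilon,\delta)=\Theta\Big(\frac{V^2}{\epsilon^2\delta}\Big)\quad\text{if }\epsilon\le cV,
\qquad Q^*(\epsilon,\delta)=0\quad\text{if }\epsilon\ge CV .
$$

Up to a constant, the expression in Lemma 2 is the one that Theorem 8 of Liu (2021) gives for the failure of loss correction. Here it governs every audit. For a group of instances with $l$ labels each and noise rate $e$, the cost in the first regime has order
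$$
\frac{(4e(1-e))^l}{l\,\epsilon^2\delta}.
$$

### 5.2 When retraining stops helping

Some condition like (2) is necessary. In this subsection each instance has one binary label, the noise rate is a fixed $e\in(0,\frac12)$, the weights are uniform, and $M=1$. Constants may depend on $e$ and $\epsilon$.

**Theorem 5.** *Fix $\epsilon<e(1-e)$. For large $N$, no audit is $(\epsilon,c/\sqrt N)$-valid, even with unlimited retraining.*

**Corollary 2.** *Fix $\epsilon\le e/6$. For large $N$ and every $Q\ge1$, the best failure probability $\delta^*(Q)$ attainable with $Q$ retrainings satisfies*
$$
c\Big(\frac1Q+\frac1{\sqrt N}\Big)\le\delta^*(Q)\le C\Big(\frac1Q+\frac{\log^{3/2}N}{\sqrt N}\Big).
$$

## 6 Takeaways and Conclusion

Under known noise, retraining resolves the memorization paradox for arbitrary learners, at a cost we have determined up to constants.

**Frequent instances.** Their contribution to the cost falls exponentially with their number of labels. Once $V$ is well below the target accuracy, no retraining is needed.

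**Long-tail instances.** Auditing a group of rare instances takes order $1/(\epsilon^2\delta)$ retrainings, however large the group is. The instances that Liu (2021) identifies as most often mistreated are also those on which mistreatment is most expensive to measure.

# Appendix

Section A contains the proofs. Section B describes what remains open.

## A Proofs

We repeatedly use $\sum_xw_x^2\le W/N$.

### Proof for Theorem 3

Consider an audit with $Q<U^2/(1200\epsilon^2\delta)$. We construct a random pair $(y,\mathcal A)$ on which it fails with probability greater than $\delta$. By averaging, the same then holds for some fixed pair.

Let $K$ be the largest odd integer at most $U^2/(32\epsilon^2)$. This ratio exceeds 1, so $K\ge U^2/(96\epsilon^2)$. Put $\gamma=6\delta\le1$. Then $Q\gamma/K<1/2$.

Let $\mathrm{Maj}$ be the majority function on $\{\pm1\}^K$. For uniform $\xi$, Khintchine's inequality gives
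$$
\mu:=\mathbb E[\xi_1\mathrm{Maj}(\xi)]=\frac1K\,\mathbb E\Big|\sum_i\xi_i\Big|\ge\frac1{\sqrt{2K}}\ge\frac{4\epsilon}U .
$$

**Labels and stored vectors.** For each $x$, choose two classes and a histogram $\nu_x$ attaining $u_x$. Name the two classes $\pm1$. Independently across $x$, draw $y_x$ uniformly from them and draw $\xi_x\in\{\pm1\}^K$ according to
$$
\mathbb P[\xi_x=\xi\mid y_x]=2^{-K}\Big(1+y_x\frac{u_x}{P_x(\nu_x\mid y_x)}\mathrm{Maj}(\xi)\Big).
$$
This is a distribution because $u_x\le P_x(\nu_x\mid\pm1)$ and $\mathrm{Maj}$ is odd. Given $y$, the noisy labels are independent of $\xi$.

Call $x$ *ambiguous* in a dataset if its histogram there is $\nu_x$. We need two facts.

(i) Given $z$, the vectors $\xi_x$ are independent across $x$, and $\xi_x$ is uniform for every ambiguous $x$. Indeed, for such an $x$ the posterior of $y_x$ is proportional to $P_x(\nu_x\mid y_x)$, so the two majority terms cancel.

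(ii) For every $j\in[K]$,
$$
\mathbb E\big[y_x\xi_{x,j}\mathbf 1(x\text{ ambiguous in }z)\big]
=\sum_{k=\pm1}\tfrac12P_x(\nu_x\mid k)\frac{u_x\mu}{P_x(\nu_x\mid k)}=u_x\mu .
$$

**The learner.** For every possible dataset $z'$, independently draw a uniform sign $S(z')$ and an index $J(z')$. The index equals each $j\in[K]$ with probability $\gamma/K$, and equals 0 otherwise. These values are fixed as part of the learner.

On input $z'$ with $J(z')=j\ne0$, the learner predicts $S(z')\xi_{x,j}$ at every ambiguous $x$. In all other cases it predicts according to the empirical distribution of the labels of $x$, or uniformly if $x$ has none.

From now on, condition on $J(z)=j\ne0$ and write $S=S(z)$. This leaves the law of $(y,\xi,z)$ unchanged, and $S$ is independent of that triple.

**The sign determines the error.** At an ambiguous instance the loss is $(1-Sy_x\xi_{x,j})/2$. Elsewhere it does not depend on $S$. By (ii), the delivered model's error $L$ satisfies
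$$
\mathbb E[L\mid S]=B-S\mu U/2
$$
for a constant $B$, and $\mu U/2\ge2\epsilon$. Given $S$, the error is a sum of independent terms in $[0,w_x]$. Chebyshev's inequality gives
$$
\mathbb P\big[|L-\mathbb E[L\mid S]|\ge\epsilon\big]\le\frac W{4N\epsilon^2}\le\frac1{16}.
$$
Outside this event, any report with $|\hat L-L|\le\epsilon$ satisfies $S(B-\hat L)>0$.

**The sign is hidden.** A *collision* is a query $z'\ne z$ with $J(z')=j$. The index at a new query is independent of everything seen before. So a collision occurs with probability at most $Q\gamma/K<1/2$.

Let $\mathcal V$ consist of:

- the labels $z$ and the audit's random coins;
- all pairs $(J(z'),S(z'))$ with $z'\ne z$;
- all $\xi_{x,i}$ with $i\ne j$;
- the delivered model.

Given the first three items and $S$, fact (i) shows that the bits $\xi_{x,j}$ at the ambiguous instances are independent and uniform. The same is therefore true of the delivered predictions $S\xi_{x,j}$. Hence $S$ is independent of $\mathcal V$.

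Until a collision occurs, every answer to the audit is determined by $\mathcal V$. Thus $\mathcal V$ determines whether a collision occurs, and it determines $\hat L$ when none does. It follows that
$$
\mathbb P[S(B-\hat L)\le0]\ge\tfrac12\,\mathbb P[\text{no collision}]\ge\tfrac14 .
$$
The conditional failure probability is at least $1/4-1/16=3/16$. Removing the conditioning gives at least $3\gamma/16>\delta$. ∎

### Proof for Lemma 1

Fix $x$ and write $T=T_x$ and $k=y_x$. The first label at time $t$ has law
$$
T^{(t)}(k,a)=(1-q)^tT(k,a)+\big(1-(1-q)^t\big)/m .
$$
In particular,
$$
T^{(t)}(k,a)\ge\kappa,\qquad|T^{(t)}(k,a)-T(k,a)|\le tq.\tag{3}
$$

Condition on $z^t$ and $\ell$. The first labels in $z^{t-1}$ are then independent across instances. If the new label is $b$, the old one equals a given $a\ne b$ with probability $\frac qmT^{(t-1)}(k,a)/T^{(t)}(k,b)$. The conditional mean of $\tilde\ell_x$ is therefore
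$$
\beta_x(b)+\sum_{a\ne b}\beta_x(a)\frac{T^{(t-1)}(k,a)}{T^{(t)}(k,b)} .
$$
With $T$ in place of both matrices, this equals $(T\beta_x)(k)/T(k,b)=\ell_x(k)$. Since $|\beta_x(a)|\le1/\kappa$, (3) bounds the bias by $Ctq$.

Also, $|\tilde\ell_x|\le C/q$ and its conditional variance is at most $C/q$. So the summands of $\tilde L_t(\ell)$ are bounded by $CW/(Nq)$, and their total variance is at most $CW/(Nq)$. Bernstein's inequality gives the claim. ∎

### Proof for Theorem 4

Fix $y$ and $\mathcal A$. Put $\bar H=H+\epsilon$ and define the potential
$$
\Phi(p):=-\sum_xw_x\log p_x(y_x)\ \ge\ \sum_xw_x(1-p_x(y_x))\ \ge 0.\tag{4}
$$
We first analyze a *reference run* of the audit with $R=Q$.

**Step 1: the initial potential.** Let $X_x=-\log p^z_x(y_x)\ge0$. The variable $\exp(X_x)$ is a sum of $m$ likelihood ratios against the true label, so $\mathbb E\exp(X_x)=m$. This gives $H_x\le\log m$ and $\mathbb EX_x^2\le2m$.

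Replacing $z$ by $z^Q$ changes $X_x$ with probability at most $Qq$, and by at most $2\log(1/\kappa)$. Hence $\Phi(p^{z^Q})$ has mean at most $H+CQq$ and variance at most $CW/N$.

We have $Qq\le N^{-1/2}$ and $Q\ge1/\delta$. So for large $C_0$, condition (2) and Chebyshev's inequality give $\Phi(p^{z^Q})\le\bar H$, except with probability $\delta/24$.

**Step 2: the corrected losses.** Condition (2) makes the bias in Lemma 1 at most $\epsilon/8$. Apply that lemma with $s=\epsilon/8$, and take a union bound over the $QM$ retrained tables. By (2) and the choice of $q$, all of them satisfy $|\tilde L_t(\ell)-L(\ell)|\le\epsilon/4$, except with probability $\delta/24$.

**Step 3: few mistakes.** Assume the events of Steps 1 and 2. At any update,
$$
\sigma(L(\ell)-L_p(\ell))>\epsilon/2 .
$$
Put $d_x(k)=\eta\sigma(\ell_x(k)-\ell_x(y_x))$. Then $|d_x(k)|\le\eta\le1/4$ and $d_x(y_x)=0$. Use $\log s\le s-1$, the bound $\exp(d)\le1+d+d^2$ for $|d|\le1$, and (4). The potential changes by
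$$
\sum_xw_x\log\sum_kp_x(k)\exp(d_x(k))
\ \le\ -\eta\sigma\big(L(\ell)-L_p(\ell)\big)+\eta^2\Phi(p).
$$
While $\Phi(p)\le\bar H$, this is at most
$$
-\eta\epsilon/2+\eta^2\bar H=-\epsilon^2/(16\bar H).
$$
By induction the potential stays at most $\bar H$, and there are at most $16\bar H^2/\epsilon^2$ updates.

Let $E_t$ be the event that, at the start of round $t$, some table in $\mathcal A(z^t)$ has $|L(\ell)-L_p(\ell)|>\epsilon$. On the event of Step 2, $E_t$ forces an update. Therefore
$$
\frac1Q\sum_{t=1}^Q\mathbb P[E_t]\le\frac{16\bar H^2}{\epsilon^2Q}+\frac\delta{12}\le\frac\delta6 .\tag{5}
$$

**Step 4: shifting time.** Let $g_r(z')$ be the probability that the audit fails when $R=r$ and its input labels are $z'$. This probability is over the added noise and all the learner's seeds.

Neither the noise step nor the update rule depends on the round number. So rounds $Q,\dots,t+1$ of the reference run perform exactly the audit with input $z^t$ and $R=Q-t$, with $\mathcal A(z^t)$ as the delivered tables. Thus
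$$
\mathbb P[E_t]=\mathbb E\,g_{Q-t}(z^t).\tag{6}
$$

**Step 5: removing the added noise.** Let $\Lambda$ be the log-likelihood ratio of the law of $z^0$ to the law of $z^t$, evaluated at $z^0$. By (3), it is a sum of $N$ independent terms, each bounded in absolute value by $Qq/\kappa$.

The mean of each term is a KL divergence. Bounding it by the $\chi^2$ divergence gives at most $m(Qq)^2/\kappa\le(Qq/\kappa)^2$. Hence
$$
\mathbb E\Lambda\le v:=N(Qq/\kappa)^2=\frac1{8\log(2/\delta)}<\frac12 .
$$
Hoeffding's inequality gives $\mathbb P[\Lambda>1]\le\exp(-1/(8v))=\delta/2$. So every $[0,1]$-valued function $g$ satisfies
$$
\mathbb Eg(z^0)\le3\,\mathbb Eg(z^t)+\delta/2 .
$$
By (5) and (6), the failure probability of the actual audit is
$$
\frac1Q\sum_{t=1}^Q\mathbb E\,g_{Q-t}(z^0)\le3\cdot\frac\delta6+\frac\delta2=\delta .
$$

Finally, suppose $\epsilon\ge2H$. By (4), every table satisfies $|L(\ell)-L_{p^z}(\ell)|\le\Phi(p^z)$. This potential has mean at most $\epsilon/2$ and variance at most $CW/N$. Chebyshev's inequality and (2) prove the last claim. ∎

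### Proof for Lemma 2

Drop the subscript $x$ from $l_x$ and $e_x$. Put $r=e/(1-e)$ and $k=\lceil l/2\rceil$. Let $b_i=\binom lie^i(1-e)^{l-i}$ be the probability of exactly $i$ wrong labels. Then
$$
b_{l-i}=b_ir^{l-2i},\qquad b_i\le b_kr^{i-k}\quad(i\ge k).
$$
A histogram has probabilities $b_i$ and $b_{l-i}$ under the two classes, so $u_x=b_k$. By Stirling's formula, $b_k$ has order $l^{-1/2}(4e(1-e))^{l/2}$. This is the stated expression, since $\exp(-D_{\rm KL}(\frac12\|e))=2\sqrt{e(1-e)}$.

Next,
$$
H_x=\sum_ib_i\log(1+r^{l-2i})\ge b_k\log2 .
$$
A term with $i\ge k$ is at most $b_kr^{i-k}\big(\log2+(2(i-k)+1)\log(1/r)\big)$. A term with $i<k$ is at most $b_{l-i}$, where $l-i\ge k$. Since $r$ is bounded away from 0 and 1, both groups of terms sum to $O(b_k)$. ∎

### Proof for Corollary 1

By Lemma 2, both $U$ and $H$ have order $V$. Condition (2) implies $\epsilon\ge2\sqrt{W/N}$. Now apply Theorems 3 and 4. ∎

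### Proof for Theorem 5

Let $d=\lfloor eN\rfloor$ and $\rho=2^{-N}\binom Nd$. Draw a list of $\lceil1/\rho\rceil+1$ independent uniform label vectors, and let $y$ be a uniformly chosen entry. The learner outputs the first entry at Hamming distance exactly $d$ from its input, with any fixed default if there is none. Give the audit the whole list, so that retraining adds no information.

Let $E$ be the event that $y$ and exactly one other entry are at distance $d$ from $z$. By Stirling's formula and $\rho\to0$,
$$
\mathbb P[E]=\mathbb P[\mathrm{Bin}(N,e)=d]\cdot\lceil1/\rho\rceil\,\rho\,(1-\rho)^{\lceil1/\rho\rceil-1}\ge c/\sqrt N .
$$

Given $E$ and $z$, the two entries are independent and uniform on the sphere of radius $d$ about $z$. Their normalized distance tends to $2e(1-e)$ in probability. For large $N$, it exceeds $2\epsilon$ with probability at least $1/2$.

Given $E$, $z$ and the list, the two entries are equally likely to be $y$. The clean error is then either 0 or their normalized distance, with equal probability. When that distance exceeds $2\epsilon$, no report is within $\epsilon$ of both values. The audit thus fails with probability at least $\mathbb P[E]/4$. Averaging yields a fixed list and a fixed $y$. ∎

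### Proof for Corollary 2

Here $U=e$. Theorem 3 gives $\delta^*(Q)\ge\min\{1/6,c/Q\}$, and Theorem 5 gives the other term of the lower bound.

For the upper bound, take $\delta=C(1/Q+\log^{3/2}N/\sqrt N)$. We may assume $\delta<1$. For large $C$, the audit of Theorem 4 uses at most $Q$ retrainings. Condition (2) holds as well, because $\log(2/\delta)=O(\log N)$. ∎

## B Discussion

**Sample size.** For constant $H$ and $W$, condition (2) asks for $N$ of order $\epsilon^{-8}\delta^{-2}$, up to logarithms. Theorem 5 shows that the power of $\delta$ is right. We have not determined the right power of $\epsilon$.

**Unknown noise.** Like loss correction, the audit needs the matrices $T_x$. Its analysis also uses positivity of their entries. We make no claim when either assumption fails.

**Natural learners.** The learner in Theorem 3 is designed to be hard to audit, and particular training algorithms may need far fewer runs. The theorem shows that any such saving requires further assumptions on the learner or the labels.
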